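# Bidding in Budget and ROI Constrained Markets: A Short Proof for Threshold-Based Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advertisers in repeated second-price auctions often have to respect both a budget and a return-on-investment (ROI) target. For i.i.d. auctions with finitely many types, Golrezaei, Jaillet, Liang and Mirrokni (2021) proposed a threshold-based bidding algorithm that can be paired with any estimator of the type distribution. Given valid confidence bounds $\ell_t$ for the estimator, and under gap and horizon conditions, they proved that the algorithm meets both constraints in expectation and has regret of order $\sum_t\ell_t$. We give a short, self-contained proof of this theorem for the same algorithm. A single exchange inequality bounds each period's regret by the slack of the constraint that set the bid, so the optimal policy is never computed or tracked. The resulting regret bound has smaller constants, and the gap and horizon conditions are needed only for constraint satisfaction. We also recover the original guarantees for empirical estimation and stochastic gradient descent from one application of McDiarmid's inequality.

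*Key words:* online advertising, budget constraints, return-on-investment, threshold-based bidding, regret

## 1. Introduction

An advertiser (buyer) in an online advertising market typically limits her spending in two ways. A budget caps her total payment, and an ROI target requires a minimum value per unit paid. The second constraint is harder to manage online: the ROI balance can move in either direction, so stopping early does not repair it.

Golrezaei et al. (2021), henceforth GJLM, handle both constraints with an algorithm called Conservative Threshold-based Bidding under Budget and ROI Constraints (CTBR). Their main bidding theorem (Theorem 3, stated formally as Theorem 8) bounds its regret and shows that it satisfies both constraints in expectation. The proof shows that CTBR stays close to the optimal policy, which raises the following question:

*Can the guarantee for CTBR be read directly from the bids it places, without solving for the optimal policy?*

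**Bounding regret by slack.** GJLM solve the hindsight problem in closed form and relate it to its expected version by strong duality. They then bound the error in each of two estimated randomization probabilities, which are ratios with estimated denominators. Finally, they compare the estimated and optimal policies in four cases.

We replace these steps with one inequality. At a threshold where a constraint's slack is decreasing and the marginal auction is profitable, the lost utility is at most that slack times the marginal exchange rate (Proposition 1). By construction, CTBR either takes every profitable auction or stops where some estimated slack is $O(\ell_t)$. The regret bound follows in a few lines, whether or not CTBR has located the right threshold. The underlying exchange argument is classical (Neyman and Pearson 1933, Dantzig 1957, Everett 1963). Our contribution is to apply it at the threshold CTBR actually plays.

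For constraint satisfaction we keep GJLM's accounting, in which later surpluses cover early deficits. We write both constraints in one form, so the argument is made once. Together these arguments give Theorem 1, which contains GJLM's theorem.

**Learning the type distribution.** GJLM instantiate their theorem with three estimators (their Theorems 4 and 9). They use a multinomial concentration bound for empirical estimation and two martingale inductions for stochastic gradient descent. All three estimators are weighted averages of the observations, so one bounded-differences estimate covers them (Theorem 2).

GJLM also study a seller's pricing problem, which we do not treat. Further related work is discussed in Appendix A.

## 2. Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$ and $(x)_+=\max\{x,0\}$. The probability simplex in $\mathbb R^K$ is $\Delta_K$, and $\|\cdot\|$ is the Euclidean norm. For $a\in\mathbb R^K$, let $\bar a=\max_k|a^k|$ and $\underline a=\min_k|a^k|$.

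**Model.** We use GJLM's model. There are $T\ge3$ periods and $K$ auction types. Type $k$ has valuation $v^k>0$ and highest competing bid $d^k>0$, and the ratios $\theta^k=v^k/d^k$ satisfy $\theta^1>\dots>\theta^K$. The types $k_1,\dots,k_T$ are drawn i.i.d. from an unknown $p\in\Delta_K$ with positive entries.

In period $t$ the buyer sees $v_t=v^{k_t}$ and bids $b_t$. If $b_t\ge d^{k_t}$, she wins and pays $d^{k_t}$. Let $z_t\in\{0,1\}$ indicate a win. She learns $k_t$ at the end of the period.

**Buyer's objective.** Winning type $k$ yields utility $u^k=v^k-\alpha d^k$, where $\alpha\ge0$. Let $\kappa$ be the number of types with $u^k\ge0$. These are the types $1,\dots,\kappa$.

**Buyer's financial constraints.** The budget rate is $\rho>0$ and the ROI target is $\gamma>\alpha$. Put $w^k=v^k-\gamma d^k$ and assume, as GJLM do, that every $w^k$ is nonzero. Both constraints take the form
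$$
cT+\sum_{t\in[T]}\mathbb E\big[a^{k_t}z_t\big]\ge0,
\qquad
(c,a)=\begin{cases}(0,\,w)&\text{for ROI (R)},\\ (\rho,\,-d)&\text{for budget (B)}.\end{cases}
\tag{1}
$$
In both cases $c\ge0$ and $a^k/d^k$ is nonincreasing in $k$. In particular, the positive entries of $a$ precede the negative ones. Every quantity defined from $(c,a)$ has two versions, and we add the superscript R or B when the distinction matters.

**Buyer's regret.** The hindsight benchmark is
$$
\mathrm{OPT}=\max\Big\{\sum_{t\in[T]}u^{k_t}z'_t\;:\;z'\in[0,1]^T,\ \ cT+\sum_{t\in[T]}a^{k_t}z'_t\ge0\text{ for both constraints}\Big\},
\tag{2}
$$
and the regret is $\mathrm{Reg}=\mathbb E\big[\mathrm{OPT}-\sum_tu^{k_t}z_t\big]$.

## 3. Threshold-based Strategies and a Slack Bound on Regret

We describe each of GJLM's threshold vectors $(1,\dots,1,q,0,\dots,0)$ by a single number, the sum of its entries. The entrywise minimum of threshold vectors then becomes the minimum of numbers.

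**Definition 1 (Threshold bids and slack).** Let $s=j+q\in[0,K]$, where $j=\lfloor s\rfloor$, and set $\theta^0=2\theta^1$. To *play threshold $s$* is to bid $v_t/\theta^{j+1}$ with probability $q$ and $v_t/\theta^j$ otherwise. The *slack* of a constraint at $s$ is
$$
g(s)=c+\sum_{k\in[K]}p^ka^kx^k(s),
\qquad\text{where } x^k(s)=\min\{1,(s-k+1)_+\}.
$$

The function $g$ is linear on $[k-1,k]$ with slope $p^ka^k$. Hence it first increases and then decreases, and either phase may be empty. Also, $g\ge-\bar a$.

The bid $v_t/\theta^j$ wins exactly when $k_t\le j$, so threshold $s$ wins type $k$ with probability $x^k(s)$. A *threshold-based strategy* plays in period $t$ a threshold $s_t$ chosen before $k_t$ is drawn. For such a strategy,
$$
\mathbb E\big[u^{k_t}z_t\big]=\mathbb E\Big[\sum_kp^ku^kx^k(s_t)\Big],
\qquad
c+\mathbb E\big[a^{k_t}z_t\big]=\mathbb E\big[g(s_t)\big].
\tag{3}
$$
Constraint (1) therefore reads $\sum_t\mathbb E[g(s_t)]\ge0$. The next proposition shows that the same slack also controls regret.

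**Proposition 1 (Slack bounds regret).** *There is a function $L:[0,K]\to\mathbb R$ with the following properties.*

*(i) Every threshold-based strategy has $\mathrm{Reg}=\sum_t\mathbb E[L(s_t)]$. Moreover, $L\le\bar u$ and $L(\kappa)\le0$.*

*(ii) If $s\in[k-1,k]$ with $1\le k\le\kappa$, then any constraint with $a^k<0$ satisfies*
$$
L(s)\le\frac{u^k}{|a^k|}\,g(s).
$$

The ratio $u^k/|a^k|$ is the utility that the marginal type yields per unit of slack consumed. Part (ii) says that the benchmark cannot use the remaining slack at a better rate. The proof is in Appendix B.

## 4. Guarantees for Online Threshold Bidding

CTBR takes a learning algorithm $\mathcal A$, which produces $\hat p_t\in\Delta_K$ from the data before period $t$, and deterministic confidence bounds $\ell_t>0$. Let $\hat g_t$ be the slack computed with $\hat p_t$ in place of $p$, and let $\varepsilon_t=\|\hat p_t-p\|$.

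> **Algorithm 1: CTBR (GJLM, in the notation of Definition 1)**
>
> Set $\hat p_1=(1/K,\dots,1/K)$ and play $s_1=1$. For $t=2,\dots,T$:
>
> 1. Obtain $\hat p_t$ from $\mathcal A$.
> 2. For each constraint, set $\hat\sigma_t=\hat m_t+\hat q_t$, where
> $$\hat m_t=\max\big\{k\in\{0,\dots,K\}:\hat g_t(k)\ge-\sqrt K\,\bar a\,\ell_t\big\},\qquad \hat q_t=\frac{\big(\hat g_t(\hat m_t)-(\sqrt K+2)\,\bar a\,\ell_t\big)_+}{\hat p_t^{\,\hat m_t+1}\,|a^{\hat m_t+1}|}.$$
> If $\hat m_t=K$, take $\hat q_t=0$.
> 3. Play $s_t=\min\{\hat\sigma_t^{\mathrm R},\hat\sigma_t^{\mathrm B},\kappa\}$.

**Remark 1.** GJLM's Equation (12) mixes the indices $t$ and $t+1$, and their Definition 2 interchanges $q$ and $1-q$. In both places we follow the version used in their proofs (their Appendices E.3.1 and D.3).

The formula for $\hat q_t$ moves the threshold forward until the estimated slack falls to a safety margin. The following lemma records this. It is proved in Appendix C.1.

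**Lemma 1 (Estimated slack).** *For $t\ge2$ and either constraint, $|\hat g_t-g|\le\sqrt K\,\bar a\,\varepsilon_t$ on $[0,K]$. If $\hat m_t<K$, then $a^{\hat m_t+1}<0$, $\hat q_t\in[0,1)$, and*
$$
\hat g_t(\hat\sigma_t)=\min\big\{\hat g_t(\hat m_t),\ (\sqrt K+2)\,\bar a\,\ell_t\big\}.
\tag{4}
$$

For each constraint, let $m=\max\{k\in\{0,\dots,K\}:g(k)\ge0\}$ and set $g(K+1)=-\infty$. Define
$$
J=\min\{m^{\mathrm R},m^{\mathrm B},\kappa\},\qquad
\Gamma=\max\Big\{\frac{\bar w}{\underline w},\frac{\bar d}{\underline d}\Big\},\qquad
S=\frac12\min_{\mathrm R,\mathrm B}\ \min\Big\{\frac{g(m)}{(\sqrt K+1)\bar a},\ \frac{-g(m+1)}{\sqrt K\,\bar a}\Big\}.
$$
We call $S$ the *gap*.

**Theorem 1 (Regret and feasibility of CTBR).** *Suppose that*
$$
\mathbb P(\varepsilon_t\le\ell_t)\ge1-1/T\qquad\text{for all }t\in[T].
\tag{5}
$$

*(i) The regret of CTBR satisfies*
$$
\mathrm{Reg}\le\bar u\Big(2+(2\sqrt K+2)\,\Gamma\sum_{t\in[T]}\ell_t\Big).
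$$

*(ii) Suppose also that, for some integer $T_{\mathcal A}\ge1$, we have $\ell_t<S$ for all $t>T_{\mathcal A}$ and*
$$
T>2T_{\mathcal A},\qquad
T\,g^{\mathrm R}(J)>4\bar w\,(T_{\mathcal A}+1),\qquad
\sum_{t>T_{\mathcal A}}\ell_t>2(T_{\mathcal A}+1).
\tag{6}
$$
*Then CTBR satisfies both constraints in (1).*

The proof is in Appendix C.2.

**Remark 2 (Theorem 1 contains GJLM's Theorem 8).** GJLM take $\ell_t$ decreasing and let $T_{\mathcal A}$ be the first period in which it falls below their gap. Their gap is a minimum over the same terms as $S$ and two more, so $\ell_t<S$ for all $t>T_{\mathcal A}$.

They also assume $g^{\mathrm R}(J)\ne0$. The shape of $g^{\mathrm R}$ gives $g^{\mathrm R}(J)\ge\min\{g^{\mathrm R}(0),g^{\mathrm R}(m^{\mathrm R})\}\ge0$. Thus $g^{\mathrm R}(J)>0$, and their condition (18) is exactly (6). Finally, their regret bound is
$$
\bar u\Big(2T_{\mathcal A}+1+(3\sqrt K+5)\,\Gamma\sum_{t\in[T]}\ell_t\Big),
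$$
which is at least the bound in part (i).

### 4.1. Empirical Estimation and Stochastic Gradient Descent

Let $\mathbf e_t$ be the unit vector of type $k_t$, and consider the update
$$
\hat p_{t+1}=(1-\eta_t)\,\hat p_t+\eta_t\,\mathbf e_t.
\tag{7}
$$
GJLM's empirical estimation (EE) is (7) with $\eta_t=1/(t+1)$. Their stochastic gradient descent (SGD) projects the right side of (7) onto $\Delta_K$. For $\eta_t\in[0,1]$ that point already lies in $\Delta_K$, so SGD is also given by (7).

The table lists GJLM's three settings, with $\Lambda=\log(T\log T)$, $A=\sqrt{2+16\sqrt\Lambda}$ and $B=2\sqrt{1+72\Lambda}$.

| Setting | $\eta_t$ | Confidence bound $\ell_t$ | Rate $X_T$ |
|---|---|---|---|
| (a) EE | $1/(t+1)$ | $\sqrt{2K\log(2T)/t}$ | $\sqrt{2KT\log T}$ |
| (b) SGD, vanishing step | $1/t$ | $\sqrt{(600\Lambda+12)/t}$ | $2\sqrt{T(600\Lambda+12)}$ |
| (c) SGD, constant step | $\eta=T^{-2/3}$ | $A(1-2\eta)^{(t-1)/2}+B\sqrt\eta$ | $(A/2+B)\,T^{2/3}$ |

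**Theorem 2 (EE and SGD).** *Condition (5) holds in all three settings. In setting (c), it holds for every $\eta\in(0,1/2)$. With the step sizes in the table and all sufficiently large $T$,*
$$
\mathrm{Reg}\le\bar u\big(1+(3\sqrt K+5)\,\Gamma X_T\big).
$$
*If $S>0$ and $g^{\mathrm R}(J)>0$, as GJLM assume, then both constraints in (1) also hold for all sufficiently large $T$.*

This recovers the guarantees of GJLM's Theorem 9: regret $\tilde O(\sqrt T)$ in (a) and (b), and $\tilde O(T^{2/3})$ in (c). The proof is in Appendix C.3.

Although the regret bounds need no gap, CTBR can violate a constraint when $S=0$.

**Example 1.** Take $v=(3,2)$, $d=(1,1)$, $p=(\frac12,\frac12)$, $\alpha=\rho=\frac12$ and $\gamma=1$, and use setting (a). Then $g^{\mathrm B}(s)=(1-s)/2$, so $S=0$. Also, $\hat\sigma_t^{\mathrm R}=\kappa=2$.

The budget slack is $0$ in period 1. In periods 2 and 3 we have $\hat g^{\mathrm B}_t(2)=-\frac12\ge-\sqrt2\,\ell_t$, so $s_t=2$ and the slack is $-\frac12$. In later periods, $\varepsilon_t\le\ell_t$ implies $s_t\ge1$, so the expected slack is at most $1/(2T)$. The total is at most $-\frac12$, and the budget constraint fails for every $T\ge3$.

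## Appendices

Appendix A discusses related work. Appendices B and C prove the results of Sections 3 and 4. Appendix D states McDiarmid's inequality, the only external result we use. It is needed only for Theorem 2.

## A. Extended Literature Review

**Other algorithms for budget and ROI constrained bidding.** Feng et al. (2023) obtain $O(\sqrt T\log T)$ regret for a value-maximizing buyer. Under an additional assumption on the input distribution, their algorithm meets both constraints on every sample path. Their proof combines a mirror descent analysis without global strong convexity, a separate bound on violation, and an initial phase that builds an ROI buffer.

Castiglioni et al. (2022) give a general primal-dual framework with sublinear violation. Lucier et al. (2024) and Balseiro et al. (2024) bid the smaller of two paced bids. The former obtain regret of order $T^{7/8}$ with no violation. The latter obtain $O(\sqrt T)$ regret and ROI violation under regularity assumptions, through a differential-equation analysis.

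Several of these results go beyond GJLM by allowing continuous types or enforcing pathwise constraints. They concern different algorithms and do not give a guarantee for CTBR with an arbitrary estimator. We know of no earlier proof of that guarantee besides GJLM's.

**Origins of the tools.** The termwise comparison in Proposition 1 is the standard proof of the Neyman–Pearson lemma (Neyman and Pearson 1933) and of the greedy rule for the fractional knapsack problem (Dantzig 1957). Using a multiplier to certify a solution that does not exactly exhaust its resources goes back to Everett (1963). Regret bounds of the form "multiplier times slack" also appear in the primal-dual analyses of Balseiro et al. (2020) and Feng et al. (2023). There, the dual dynamics control the sum of these products, while here each term is bounded separately.

Slack as a function of one bid multiplier appears in Balseiro et al. (2024). Yang et al. (2026) bound the violations of a root-finding bidder by the uniform error of its predicted curves. Averaging the hindsight solution is the usual fluid relaxation argument, and applying bounded differences to the norm of a sum is also standard. In the proof of Theorem 1(ii), the identification of $\hat m_t$, the split on the sign of $w^{J+1}$ and the final summation follow GJLM.

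## B. Proofs for Section 3

### B.1. Proof of Proposition 1

**(i)** Let $z^*$ be an optimal solution of (2), and define
$$
y^k=\frac1{Tp^k}\,\mathbb E\Big[\sum_tz^*_t\,\mathbb I\{k_t=k\}\Big]\in[0,1],
\qquad
L(s)=\sum_jp^ju^j\big(y^j-x^j(s)\big).
$$
Taking expectations in (2) gives $\mathbb E[\mathrm{OPT}]=T\sum_jp^ju^jy^j$, and also $c+\sum_jp^ja^jy^j\ge0$ for both constraints. The regret identity now follows from (3). We have $L\le\bar u$ because $|y^j-x^j(s)|\le1$, and every term of $L(\kappa)$ is nonpositive.

**(ii)** Write $x=x(s)$ and $D=\sum_jp^jd^j(y^j-x^j)$. Let $f$ be either $u$ or $a$, so that $f^j/d^j$ is nonincreasing in $j$. Since $x^j=1$ for $j<k$ and $x^j=0$ for $j>k$,
$$
\Big(\frac{f^j}{d^j}-\frac{f^k}{d^k}\Big)(y^j-x^j)\le0\qquad\text{for all }j.
$$
Multiplying by $p^jd^j$ and summing gives
$$
\sum_jp^jf^j(y^j-x^j)\le f^k\,\frac D{d^k}.
\tag{8}
$$
For $f=a$, the left side is at least $-g(s)$, and $a^k<0$. Hence $D/d^k\le g(s)/|a^k|$. For $f=u$, the left side is $L(s)$, and $u^k\ge0$. Hence $L(s)\le u^kg(s)/|a^k|$. ∎

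## C. Proofs for Section 4

### C.1. Proof of Lemma 1

The first claim is the Cauchy–Schwarz inequality applied to $\hat g_t(s)-g(s)=\sum_k(\hat p_t^k-p^k)a^kx^k(s)$.

If $\hat m_t<K$, maximality gives $\hat g_t(\hat m_t+1)<\min\{0,\hat g_t(\hat m_t)\}$. Therefore
$$
-\hat p_t^{\,\hat m_t+1}a^{\hat m_t+1}=\hat g_t(\hat m_t)-\hat g_t(\hat m_t+1)>\big(\hat g_t(\hat m_t)\big)_+ .
$$
So $a^{\hat m_t+1}<0$ and $\hat q_t\in[0,1)$. By linearity on $[\hat m_t,\hat m_t+1]$, the value $\hat g_t(\hat\sigma_t)$ equals $\hat g_t(\hat m_t)$ minus the numerator of $\hat q_t$. This is (4). ∎

### C.2. Proof of Theorem 1

Let $\mathcal G_t$ be the event $\{\varepsilon_t\le\ell_t\}$.

**(i) Bounding regret.** We claim that for every $t\ge2$,
$$
L(s_t)\le\bar u\,\Gamma\big((\sqrt K+2)\,\ell_t+\sqrt K\,\varepsilon_t\big).
\tag{9}
$$
If $s_t=\kappa$, then $L(s_t)\le0$. Otherwise $s_t=\hat\sigma_t<\kappa$ for one of the constraints. For that constraint put $k=\hat m_t+1\le\kappa$. By Lemma 1, we have $s_t\in[k-1,k]$, $a^k<0$, and
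$$
g(s_t)\le\bar a\big((\sqrt K+2)\,\ell_t+\sqrt K\,\varepsilon_t\big).
$$
Proposition 1(ii) now gives (9).

On $\mathcal G_t$, the right side of (9) is at most $\bar u\,\Gamma(2\sqrt K+2)\ell_t$. In period 1, and when $\mathcal G_t$ fails, we use $L\le\bar u$. By (5), these cases contribute at most $2\bar u$ in expectation. Summing over $t$ proves (i).

**(ii) Satisfying the constraints.** Let $t>T_{\mathcal A}$ and assume $\mathcal G_t$. For either constraint put $\delta=\sqrt K\,\bar a\,\ell_t$, so that $|\hat g_t-g|\le\delta$. Since $\ell_t<S$, and since $g$ keeps decreasing once it has started to,
$$
g(m)>2\delta+2\bar a\ell_t,
\qquad
g(k)\le g(m+1)<-2\delta\quad\text{for }k=m+1,\dots,K.
$$
Thus $\hat g_t(m)>\delta+2\bar a\ell_t$ and $\hat g_t(k)<-\delta$ for $k>m$, which gives $\hat m_t=m$. It follows that $\hat g_t(\hat\sigma_t)\ge\delta+2\bar a\ell_t$, by (4) if $m<K$ and because $\hat\sigma_t=m$ if $m=K$. This holds for both constraints, so
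$$
g(\hat\sigma_t)\ge2\bar a\ell_t
\qquad\text{and}\qquad
\lfloor s_t\rfloor=J.
$$

Now fix a constraint. Which of the following cases applies depends neither on $t$ nor on the arrivals.

- If $a^k<0$ for all $k>J$, then $g$ is nonincreasing on $[J,K]$. Since $J\le s_t\le\hat\sigma_t$, we get $g(s_t)\ge h_t:=2\bar a\ell_t$.
- Otherwise the constraint is R and $w^{J+1}>0$. Then $g$ increases on $[J,J+1]$, so $g(s_t)\ge h_t:=g^{\mathrm R}(J)$.

In both cases (6) gives $h_t>0$ and $\sum_{t>T_{\mathcal A}}h_t\ge2\bar a(T_{\mathcal A}+1)$. In the first $T_{\mathcal A}$ periods, and when $\mathcal G_t$ fails, we use $g\ge-\bar a$. Since $\mathbb P(\mathcal G_t)\ge1-1/T\ge\frac12$,
$$
\sum_{t\in[T]}\mathbb E[g(s_t)]\ \ge\ -\bar a\,T_{\mathcal A}-\bar a+\frac12\sum_{t>T_{\mathcal A}}h_t\ \ge\ 0 .
$$
By (3), this is constraint (1). ∎

### C.3. Proof of Theorem 2

**Confidence bounds.** Unrolling (7) gives $\hat p_t=\omega_0\hat p_1+\sum_{\tau=1}^{t-1}\omega_\tau\mathbf e_\tau$, with deterministic nonnegative weights that depend on $t$ and sum to 1. Let $\nu_t=\sum_{\tau\ge1}\omega_\tau^2$ and $\mu_t=\omega_0^2+\nu_t\le1$.

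The vectors $\mathbf e_\tau-p$ are independent and centered, with $\mathbb E\|\mathbf e_\tau-p\|^2=1-\|p\|^2\le1$. Also $\|\hat p_1-p\|^2=\|p\|^2-1/K\le1$. Hence $\mathbb E[\varepsilon_t^2]\le\mu_t$. Changing $k_\tau$ changes $\varepsilon_t$ by at most $\sqrt2\,\omega_\tau$, so Lemma 2 gives
$$
\mathbb E[\varepsilon_t]\le\sqrt{\mu_t},
\qquad
\mathbb P\big(\varepsilon_t>\sqrt{\mu_t}+\sqrt{\nu_t\log T}\big)\le1/T.
\tag{10}
$$
For $t=1$ this is immediate, since $\varepsilon_1$ is deterministic. If $K=1$ then $\varepsilon_t=0$, so assume $K\ge2$. We check that $\sqrt{\mu_t}+\sqrt{\nu_t\log T}\le\ell_t$ in each setting.

- In (a), $\nu_t\le\mu_t=1/t$ and $(1+\sqrt{\log T})^2\le2+2\log T\le2K\log(2T)$.
- In (b), $\nu_t\le\mu_t=1/\max\{1,t-1\}\le2/t$ and $2(1+\sqrt{\log T})^2\le600\Lambda+12$.
- In (c), $\nu_t\le\eta^2\sum_{i\ge0}(1-\eta)^{2i}\le\eta$. Moreover, $\mu_{t+1}=(1-\eta)^2\mu_t+\eta^2\le(1-2\eta)\mu_t+2\eta^2$, so $\mu_t\le(1-2\eta)^{t-1}+\eta$. The claim follows from $A\ge1$ and $B\ge1+\sqrt{\log T}$.

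This proves (5).

**Regret.** The same estimates show that $\mathbb E[\varepsilon_t]=o(\ell_t)$ as $T\to\infty$, uniformly in $t$. Furthermore, $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\ge1}(1-2\eta)^{(t-1)/2}\le1/\eta$. Thus $\sum_t\ell_t\le(2+o(1))X_T$ in every setting. Taking expectations in (9) and adding period 1 gives
$$
\mathrm{Reg}\le\bar u\big(1+(2\sqrt K+4+o(1))\,\Gamma X_T\big),
$$
which implies the stated bound for large $T$.

**Constraints.** Each sequence $\ell_t$ is decreasing. Let $T_{\mathcal A}$ be the first period with $\ell_t<S$, and note that $\sum_{t>T_{\mathcal A}}\ell_t\ge(T-T_{\mathcal A})\ell_T$.

In (a) and (b), $T_{\mathcal A}=O(\log T)$ and this sum is $\Omega(\sqrt T)$. In (c), $\ell_t\le A\exp(-\eta(t-1))+BT^{-1/3}$. Hence $T_{\mathcal A}=O(T^{2/3}\log\log T)$, while the sum is $\Omega(T^{2/3}\sqrt{\log T})$. In each setting (6) holds for large $T$, and Theorem 1(ii) applies. ∎

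**Remark 3.** GJLM report $T_{\mathcal A}=\Theta(T^{1/3})$ in setting (c). This is too small, because $(1-2\eta)^{(t-1)/2}\to1$ when $t=O(T^{1/3})$. The estimate above shows that their regret and feasibility conclusions are unaffected.

## D. Supplementary Lemma

**Lemma 2 (McDiarmid 1989).** *Let $Y_1,\dots,Y_n$ be independent, and let $F$ be a real function of them that changes by at most $c_i$ when only $Y_i$ changes. Then for every $\lambda>0$,*
$$
\mathbb P\big(F-\mathbb E[F]\ge\lambda\big)\le\exp\Big(-2\lambda^2\Big/\sum_ic_i^2\Big).
$$
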